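# Completing the Rosetta Stone: Identifying Nonlinear Mixtures of Dependent Sources from Two or Three Noisy Views

Claude

*Autonomous unpublished manuscript*

## Abstract

We study several views of one latent vector, each an unknown nonlinear function of that vector plus noise of unknown law. Gresele et al. recover the source up to an affine map from infinitely many such views, assuming independent components. They ask what can be done with finitely many views, and without additivity. We prove that two views determine the mixing up to affine maps for nonparametric classes of sources and light-tailed noises. Three views determine the source law, the noise laws and a merely measurable mixing, with no conditions on tails or smoothness. Neither result requires independent components. For non-additive corruptions, three complete views suffice if two of them admit unbiased estimators of a common dense set of functions. Without this condition no finite number of views suffices, even for analytic, positive densities. This gives a counterexample to the uniqueness theorem of Hu and Schennach in its usual form.

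## 1 INTRODUCTION

This paper concerns the generative model

$$x_i=f_i(z_i),\qquad z_i=s+n_i,\qquad i=1,\dots,N. \tag{1}$$

The source $s$ and the noises $n_1,\dots,n_N$ are independent random vectors in $\mathbb R^D$ with unknown laws. The mixing functions $f_i$ are unknown and injective. Only the views $x_i$ are observed.

One view does not determine the mixing, even when the components of $z_i$ are independent [13]. Gresele et al. [8] showed that a second view can remove this ambiguity. They assume that the source and the noises have independent components, and that the views are *sufficiently distinct*, a condition which excludes their basic example of additive Gaussian noise. They recover each $z_i$ up to component-wise distortions. To remove these distortions and separate source from noise, they let $N\to\infty$. They close by asking about finite $N$, and conjecture that using more than two views jointly would allow additivity to be relaxed.

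We answer both questions. Independence of the components turns out to be unnecessary: additive noise fixes the affine structure of the latent space, even when its law is unknown. We also show that some link between the corruptions of different views is needed. Additivity provides such a link, and so do many non-additive mechanisms.

Section 2 specifies what can be identified. Section 3 states the results, Section 4 compares them with earlier work, and Section 5 discusses their limits. Proofs are in the appendix.

## 2 DEMIXING AND DENOISING

Throughout, we compare two models that give the same law to $(x_1,\dots,x_N)$. Primes mark the objects of the second model, and $\sim$ denotes equality in law.

*Demixing* asks whether each $z_i'$ is an affine function of $z_i$. *Denoising* asks whether the joint law of the source and the views is determined, and with it the posterior of $s$. With finitely many noisy views this posterior is generally all that can be learned about $s$, even in a known model.

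**Definition 1.** Two models of the form (1) are *affinely equivalent* if there are an invertible matrix $A$ and vectors $b,b_1,\dots,b_N$ such that

$$s'\sim As+b,\qquad n_i'\sim An_i+b_i-b,\qquad f_i'(Az+b_i)=f_i(z)\ \text{ for almost every } z.$$

Affinely equivalent models cannot be distinguished, so this is the strongest possible conclusion. If the source also has independent components, at most one of them Gaussian, linear ICA reduces $A$ to a permutation and a scaling [4].

Two views do not always give affine equivalence. Let $s,n_1,n_2$ be standard normal scalars, and let $a^2=3/2$. Then $(az_1,z_2/a)$ also has the law of an additive model, with source variance $1$ and noise variances $2$ and $1/3$. The two models disagree about which view is more accurate.

## 3 IDENTIFIABILITY WITH FINITELY MANY VIEWS

We treat three settings.

I. With two views and light-tailed noise, demixing is possible. For bounded sources, so is denoising (Section 3.1).

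II. With three views, both are possible under much weaker assumptions (Section 3.2).

III. Without additivity, three views suffice under an overlap condition, and no finite number suffices in general (Section 3.3).

### 3.1 TWO NOISY VIEWS

**Definition 2 (Regular noise).** A noise is *regular* if it has a density $e^{-\psi}$ with $\psi\in C^\infty(\mathbb R^D)$ such that:

1. $\psi(z)/|z|\to\infty$ and $|\nabla\psi(z)|\to\infty$ as $|z|\to\infty$;
2. every partial derivative of $\psi$ of order at least two is $o(|\nabla\psi|)$ at infinity;
3. $\nabla^2\psi$ is invertible on a dense set.

The first condition makes $\nabla\psi$ surjective, so by Sard's theorem the third is automatic for analytic $\psi$. Examples are $\psi=(1+|z|^2)^{p/2}$ with $p>1$, and every nonconstant polynomial with a positive definite leading form, up to normalization. A nondegenerate Gaussian plus an arbitrary independent bounded vector is also regular. Regular noises are therefore dense in total variation among all laws with a density.

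**Definition 3 (Admissible source).** A source with law $P$ is *admissible* if it is of one of two types.

- **(a)** Its support $K$ is compact, and there are $c,m>0$ with the following property. For every $e\in K$ and $0<r<c$, the ball $B(e,r)$ contains a ball of radius $cr$ on which $P\ge r^m\,\mathrm{Leb}$.
- **(b)** It has a density $\exp(-\tfrac12 s^\top Qs+\ell(s))$, where $Q$ is positive semidefinite and $|\ell(s)-\ell(t)|\le C(1+|s-t|)$.

Type (a) includes all densities bounded below on a bounded Lipschitz domain, as well as Dirichlet laws and products of beta laws. Type (b) includes Gaussian, Laplace, logistic and Student laws. It is closed under products, invertible linear maps, and convolution with compactly supported laws.

**Theorem 4.** *Consider two models of the form (1) with $N=2$ and the same law of the views. Suppose that in both models the source is admissible, the noises are regular, and the $i$-th mixing function is a $C^1$ diffeomorphism from $\mathbb R^D$ onto a given manifold $\mathcal X_i$. Then $f_i'^{-1}\circ f_i$ is affine for $i=1,2$. If both sources are of type (a), the models are affinely equivalent.*

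The proof is in Appendix A. Reweighting the data by a function of $x_1$ changes the law of the source and leaves the second noise untouched. An unbounded source can be pushed far away, where the log-density of the noise is nearly linear. A bounded source can be pushed into a boundary point, and we show that this happens in both models at once. Signed combinations of reweightings then reveal the first two derivatives of the noise density.

### 3.2 THREE NOISY VIEWS

A third view removes the conditions on tails and smoothness.

**Theorem 5.** *Consider two models of the form (1) with $N=3$, the same law of the views, and latent dimensions $D$ and $D'$. Suppose that in both models:*

1. *the mixing functions are Borel injections into standard Borel spaces;*
2. *the support of the source is the closure of a nonempty connected open set;*
3. *the characteristic function of each noise is nonzero on a dense set, and the first noise has a density.*

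*Then $D=D'$, and there are an invertible $A$ and a vector $b$ such that*

$$(s',x_1',x_2',x_3')\sim(As+b,x_1,x_2,x_3).$$

*If $s$ has an almost everywhere positive density, the models are affinely equivalent.*

The proof is in Appendix C. The condition on characteristic functions holds for every noise with an exponential moment and for every infinitely divisible noise. Uniform, Gaussian, Laplace and Cauchy noises are all allowed. The second and third noises may be discrete or zero. The example in Section 2 shows that three views cannot be reduced to two.

### 3.3 NON-ADDITIVE CORRUPTIONS

Now let $s$ take values in any standard Borel space, with law $P$. Let the views be conditionally independent given $s$, with conditional laws $K_i(\cdot\mid s)$ on standard Borel spaces. This covers $x_i=f_i(g_i(s,n_i))$ for arbitrary corrupters $g_i$. Define

$$T_ig(s)=\mathbb E[g(x_i)\mid s],\qquad V_i=\{T_ig:\ \mathbb E\,g(x_i)^2<\infty\}\subseteq L^2(P).$$

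Thus $V_i$ consists of the functions of the source that view $i$ can estimate without bias. It does not depend on the mixing.

**Definition 6.** View $i$ is *complete* if $V_i$ is dense in $L^2(P)$. Views 1 and 2 *overlap* if $V_1\cap V_2$ is dense in $L^2(P)$.

**Theorem 7.** *Consider two models, each with three complete views, that give the same law to the views. Suppose that views 1 and 2 overlap in the first model. Then there is an isomorphism $\Phi$ of the latent probability spaces, modulo null sets, such that*

$$K_i(\cdot\mid s)=K_i'(\cdot\mid\Phi(s)),\qquad i=1,2,3,$$

*for almost every $s$.*

The proof is in Appendix B. Two complete views overlap if they share a corruption mechanism, however different their mixing functions are. For a bounded source, they also overlap if both can estimate every monomial. This allows different modalities: Poisson counts with rate $s$, additive noise with all moments, and positive multiplicative noise with all moments can be combined freely. Theorem 7 thus confirms the conjecture of [8] for these corruptions.

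Completeness alone is not enough.

**Theorem 8.** *For every finite $N\ge3$ there are two models, with $s$ uniform on $[-1,1]$ and views in $[-1,1]$, that give the same law to $(x_1,\dots,x_N)$. In both models:*

1. *each conditional density $K_i(x\mid s)$ is real analytic and lies in $[1/8,7/8]$;*
2. *$\mathbb E[6x_i\mid s]=s$;*
3. *each map $\mu\mapsto\int K_i(\cdot\mid s)\,\mu(ds)$ is injective on finite signed measures, so every view is complete;*
4. *for $i\ne j$, the map $g\mapsto\int p(x_j\mid x_i)\,g(x_i)\,dx_i$ is injective on $L^1$.*

*Nevertheless $K_1\ne K_1'$, and no reparametrization of the source turns one model into the other.*

The proof is in Appendix D. Infinitely many views with property 2 would recover $s$ by averaging. The obstruction is therefore specific to finite $N$.

## 4 RELATED WORK

### 4.1 MULTI-VIEW ICA AND CCA

The results of [8], and the later theory of structured nonlinear ICA [9], require independent components and smooth densities. They leave a component-wise ambiguity. Dependent components are allowed in [5, 18], where the shared content enters each view without noise and is recovered up to an arbitrary invertible map. Shared ICA [16] treats model (1) with linear mixing and Gaussian noise.

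Affine identifiability under nonlinear mixing is known when the conditional law of one latent view given the other has a prescribed form [19]. The closest results to Theorem 4 are those of Han, Matthes and Shen [10, 11]. They analyze nonlinear CCA for Gaussian and other Lancaster-type latent laws, under a separation condition on the canonical correlations. They obtain a consistent estimator, which we do not. Our source and noise laws range over nonparametric classes.

### 4.2 REPEATED MEASUREMENTS

With known mixing, denoising in model (1) is Kotlarski's problem [14]. Zeros of characteristic functions are treated in [6]. For finitely many latent states, three views suffice by Kruskal's theorem [15, 1].

The continuous analogue is Theorem 1 of Hu and Schennach [12], on which the treatment of unknown scalar transformations in [7] builds. As usually stated, it asserts uniqueness for three conditionally independent measurements under four hypotheses:

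- all densities are bounded;
- the operators with kernels $p(x_1\mid s)$ and $p(x_2\mid x_1)$ are injective;
- distinct values of $s$ give distinct laws of $x_3$;
- a known functional of $p(x_1\mid s)$ equals $s$.

Both models in Theorem 8 satisfy all four, so these hypotheses do not imply uniqueness. The usual argument diagonalizes an operator that the data determine only on a dense subspace. That operator need not be bounded, even when its eigenvalues are. Theorem 7 keeps the idea of diagonalization and uses overlap to make the change of basis unitary.

### 4.3 RIGIDITY OF LOCATION FAMILIES

Proposition 7 of [17] uses invariance of total variation and the Mazur–Ulam theorem to obtain affine coordinates, for homeomorphisms of $\mathbb R^D$ and noise densities in $W^{1,1}$. Appendix C uses the same invariance. Lemma 9 there is a local version of Charzyński's theorem on translation-invariant metrics [3], and we prove it directly. The use of extreme observations in Appendix A follows the idea of identification at infinity [2].

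## 5 DISCUSSION AND CONCLUSION

In the additive model, the infinitely many views of [8] can be replaced by three, and often by two. The source and noise components may be dependent. Beyond additivity, it is not enough for each view to be informative. It is enough for two views to be able to estimate the same rich set of quantities.

Several questions remain. Theorem 4 does not cover all sources, nor noise with exponential or heavier tails. Its proof uses rare events and gives no rate of estimation. The three-view argument may be easier to use in practice, since $T_1g_1=T_2g_2$ is equivalent to the observable restriction $\mathbb E[g_1(x_1)-g_2(x_2)\mid x_3]=0$. Finally, overlap cannot simply be dropped, but we do not claim that every identifiable model has it.

# APPENDIX

## A PROOF OF THEOREM 4

By symmetry between the views, the first claim follows once $h=f_2'^{-1}\circ f_2$ is shown to be affine. Let $q=e^{-\psi}$ be the density of $n_2$, and write

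$$\theta=\nabla\psi,\qquad \rho=1+|\theta|,\qquad R(z,s)=q(z-s)/q(z).$$

The map $\theta$ is onto, because $\psi(z)-\xi\cdot z$ attains its minimum for every $\xi$. Since $\|\nabla^2\psi\|\le C\rho$, the function $\log\rho$ is Lipschitz. For $s$ in a fixed bounded set, Taylor's formula therefore gives

$$|\log R(z,s)-\theta(z)\cdot s|\le\varepsilon(z)\rho(z)|s|, \tag{2}$$

where $\varepsilon$ is bounded and tends to zero at infinity. The same holds in the second model.

Reweight both models by a nonnegative function of $x_1$. The source laws become measures $\nu\ll P$ and $\nu'\ll P'$. By conditional independence, the two expressions for the reweighted law of $x_2$ give

$$(q*\nu)(z)=J(z)\,(q'*\nu')(h(z)),\qquad J=|\det Dh|, \tag{3}$$

for almost every $z$. If the measures are finite, continuity gives (3) everywhere. The weight $e^{t\cdot z_1}$ yields $\nu\propto e^{t\cdot s}P$, since $n_1$ has all exponential moments.

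### A.1 UNBOUNDED SOURCES

Suppose that one source is of type (b). After exchanging the models, we may assume it is $s$.

Fix $v\in\mathbb R^D$ and $\delta\in(0,1)$, and let $E$ be the set of signed coordinate vectors. For all $w$,

$$q'(w)\le C\,[q'(w+v)\,q'(w-v)]^{(1-\delta)/2}\Big[\sum_{u\in E}q'(w+u)\Big]^\delta. \tag{4}$$

Indeed, omit $C$ and divide the right side by $q'(w)$. By (2), the logarithm of the result is at least $\delta|\theta'(w)|/\sqrt D-o(\rho'(w))$, which is bounded below. By Hölder's inequality, (4) remains true with $q'*\nu'$ in place of $q'$, with the same constant.

Fix $z_0,\omega\in\mathbb R^D$. For $\lambda>0$, define

$$G_\lambda(y)=\int q(n)\exp\!\Big(-\lambda\omega\cdot n+\ell(-n)-\tfrac12(y-n)^\top Q(y-n)\Big)dn.$$

This function is positive and bounded. Choose $y$ with $G_\lambda(z_0+y)\ge\frac12\sup G_\lambda$, and put $t=\lambda\omega-Qy$.

The function $M_\lambda=q*(e^{t\cdot s}P)$ is finite and continuous. Completing the square shows that, up to a factor independent of $z$,

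$$M_\lambda(z)=e^{\lambda\omega\cdot z}\,G_\lambda(z+y)\,e^{O(1+|z|)},$$

with an error term uniform in $\lambda$. Hence

$$M_\lambda(z)/M_\lambda(z_0)\le C(z,z_0)\,e^{\lambda\omega\cdot(z-z_0)}. \tag{5}$$

By (3), the continuous function $(M_\lambda/J)\circ h^{-1}$ satisfies (4) almost everywhere, and hence everywhere. Evaluate this inequality at $w=h(z_0)$, and write $z_u=h^{-1}(h(z_0)+u)$. Insert (5), take logarithms, divide by $\lambda$, and let $\lambda\to\infty$. This gives

$$0\le\frac{1-\delta}{2}\,\omega\cdot(z_v+z_{-v}-2z_0)+\delta\max_{u\in E}\omega\cdot(z_u-z_0).$$

Let $\delta\to0$. Since $\omega$ is arbitrary, $z_v+z_{-v}=2z_0$. Thus $h^{-1}$ is continuous and preserves midpoints, so it is affine.

### A.2 BOUNDED SOURCES

Now let both sources be of type (a), with supports $K$ and $K'$. Let $P_t$ be the probability measure proportional to $e^{t\cdot s}P$.

Take a point $\omega\in K$ of maximal norm. Then $\omega\cdot(s-\omega)\le-|s-\omega|^2/2$ on $K$. Translate the source by $-\omega$ and absorb the shift into the noises. We then have

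$$0\in K,\qquad \omega\cdot s\le-|s|^2/2\quad\text{for }s\in K. \tag{6}$$

Call probability measures $\nu$ on $K$ and $\nu'$ on $K'$ *partners* if they satisfy (3). This relation is closed under weak limits. Every $P_t$ has a partner, and so does every $P_t'$.

If $a$ is an exposed point of $\operatorname{conv}K$, then $\delta_a$ is a weak limit of measures $P_t$. By Straszewicz's theorem, the exposed points of a compact convex set are dense in its extreme points. Compactness therefore gives a partner to the point mass at every extreme point of $\operatorname{conv}K$. The same holds for $K'$.

**Step 1: a point mass has a point mass as partner.** Take any sequence $y_n\to\infty$, so that $h(y_n)\to\infty$ too. Along a subsequence, the directions of $\theta(y_n)$ and $\theta'(h(y_n))$ converge to unit vectors $\xi,\xi'$. Their lengths, divided by the sum of the lengths, converge to numbers $\tau,\tau'$ with $\tau+\tau'=1$.

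Let $H_\nu(\xi)=\max_{s\in\operatorname{supp}\nu}\xi\cdot s$. By (2),

$$\frac1{|\theta(y_n)|}\log\int R(y_n,s)\,\nu(ds)\longrightarrow H_\nu(\xi).$$

Divide (3) by its instance for $(P,P')$ and take this limit. For every pair of partners,

$$\tau\,(H_P-H_\nu)(\xi)=\tau'\,(H_{P'}-H_{\nu'})(\xi'). \tag{7}$$

Let $W(\xi)$ and $W'(\xi')$ be the widths of $K$ and $K'$ in these directions. Maximizing each side of (7), using extreme points, gives

$$\tau W(\xi)=\tau'W'(\xi'). \tag{8}$$

Both widths are positive, so $\tau,\tau'>0$. Since the sequence was arbitrary,

$$C^{-1}\rho(z)\le\rho'(h(z))\le C\rho(z)\qquad\text{for all }z. \tag{9}$$

Now choose $\theta(y_n)=-n\omega$. Let $e'$ be an extreme point of $\operatorname{conv}K'$ that minimizes $\xi'\cdot s$, and let $\nu$ be a partner of $\delta_{e'}$. Equations (7) and (8) give $H_\nu(\xi)=\min_K\xi\cdot s$. By (6), this forces $\nu=\delta_0$.

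Translate the second source so that $e'=0$. This preserves (9), since $\log\rho'$ is Lipschitz. We now have $q=J\cdot q'\circ h$, so $h$ pushes $q$ forward to $q'$. For all partners, (3) becomes

$$\int R(z,s)\,\nu(ds)=\int R'(h(z),s)\,\nu'(ds). \tag{10}$$

**Step 2: both sources concentrate at a polynomial rate.** Let $\lambda\to\infty$, and put $\kappa=\lambda^{1/4}$. By (6) and Definition 3,

$$c\lambda^{-m-D}\le\int e^{\lambda\omega\cdot s}dP\le1.$$

Fix a constant $C_0$. Splitting at $|s|=1/\kappa$ and using (6) gives, for large $\lambda$,

$$\int e^{C_0\kappa|s|}dP_{\lambda\omega}\le e^{C_0}+C\lambda^{m+D}e^{-\kappa^2/4}=O(1).$$

Since $K$ is compact, the same bound holds for $P_t$ whenever $|t-\lambda\omega|\le1$.

Let $\nu_t'$ be a partner of such a $P_t$. For each $u\in E$, choose $y_u$ with $\theta'(h(y_u))=\kappa u$. By (2) and (9), $R(y_u,s)\le e^{C_0\kappa|s|}$ on $K$ for a suitable $C_0$. By (2) again, for large $\lambda$,

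$$\max_{u\in E}R'(h(y_u),s)\ge e^{\kappa|s|/(2\sqrt D)}\qquad\text{on }K'.$$

So (10) bounds $\int e^{\kappa|s|/(2\sqrt D)}d\nu_t'$ by a constant. For every $k$, it follows that

$$\int|s|^k\,dP_t+\int|s|^k\,d\nu_t'=O(\lambda^{-k/4}). \tag{11}$$

**Step 3: derivatives correspond.** Fix a multi-index $\alpha$ with $1\le|\alpha|\le2$. We claim that

$$\partial_s^\alpha R(z,0)=\sum_\gamma c_\gamma\,\partial_s^\gamma R'(h(z),0)\qquad\text{for all }z, \tag{12}$$

for finitely many constants $c_\gamma$.

The ball $B(0,1/\lambda)$ contains a ball of radius $c/\lambda$ on which $P_{\lambda\omega}\ge e^{-|\omega|}\lambda^{-m}\mathrm{Leb}$. Rescale by $\lambda$ and use equivalence of norms in finite dimension. For polynomials $p$ of degree at most $k$, this gives

$$|\partial^\gamma p(0)|\le C_k\lambda^{|\gamma|+(m+D)/2}\|p\|_{L^2(P_{\lambda\omega})}. \tag{13}$$

Put $a=2+(m+D)/2$ and fix $k\ge4a$. By (13) and the Riesz representation theorem, there is a polynomial $w_\lambda$ of degree at most $k$ and norm $O(\lambda^a)$ such that

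$$\int p\,w_\lambda\,dP_{\lambda\omega}=\partial^\alpha p(0)\qquad\text{whenever }\deg p\le k.$$

For fixed $z$, Taylor's formula, (11) and the Cauchy–Schwarz inequality yield

$$\int R(z,s)\,w_\lambda(s)\,dP_{\lambda\omega}=\partial_s^\alpha R(z,0)+O(\lambda^{a-(k+1)/4}).$$

The error tends to zero.

By (13), the coefficients of $w_\lambda$ are $O(\lambda^b)$ for some $b>0$. Set $\eta=\lambda^{-b-1}$, and replace each variable $s_j$ by $(e^{\eta s_j}-1)/\eta$. This changes $w_\lambda$ by $O(1/\lambda)$ on $K$ and turns it into a combination of exponentials. Hence

$$\partial_s^\alpha R(z,0)=\lim_{\lambda\to\infty}\sum_{|\beta|\le k}d_{\beta,\lambda}\int R(z,s)\,dP_{\lambda\omega+\eta\beta},$$

where the coefficients do not depend on $z$, and $\sum_\beta|d_{\beta,\lambda}|=O(\lambda^{b'})$ for some $b'$.

Apply (10) to each integral, and expand $R'(h(z),\cdot)$ to an order $k'\ge4b'$. By (11), the total remainder tends to zero. So $\partial_s^\alpha R(\cdot,0)$ is a pointwise limit of elements of the span of the functions $\partial_s^\gamma R'(h(\cdot),0)$, $|\gamma|\le k'$. A finite-dimensional space of functions is closed under pointwise limits. This proves (12).

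**Step 4: comparison of growth.** By regularity,

$$\partial_s^\gamma R'(z,0)=\theta'(z)^\gamma+o(\rho'(z)^{|\gamma|}),$$

and likewise for $R$. Let $j$ be the highest order that occurs in (12). Choose $\xi$ with $\sum_{|\gamma|=j}c_\gamma\xi^\gamma\ne0$, and evaluate (12) at points where $\theta'(h(z))=n\xi$. The right side has order $n^j$. By (9), the left side is $O(n^{|\alpha|})$. Thus $j\le|\alpha|$.

For $|\alpha|=1$, this says that $\theta(z)=B\theta'(h(z))+c$. The density $q$ decays faster than any exponential, while $\rho$ grows at most exponentially. Hence $\int\nabla q=0$ and $\int\nabla^2q=0$, and similarly for $q'$. Integrating against $q$ gives $c=0$. Since $\theta$ is onto, $B$ is invertible. After a linear change of coordinates in the second model,

$$\theta(z)=\theta'(h(z)). \tag{14}$$

For $|\alpha|=2$, we obtain linear maps $\mathcal L,\mathcal M$ and a constant matrix $C$ with

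$$\theta\theta^\top-\nabla^2\psi(z)=\mathcal L\big(\theta\theta^\top-\nabla^2\psi'(h(z))\big)+\mathcal M\theta+C.$$

Both Hessians are $o(|\theta|)$, and $\theta$ takes every value. Comparing quadratic growth shows that $\mathcal L$ is the identity on symmetric matrices. Comparing linear growth then gives $\mathcal M=0$. Integration against $q$ gives $C=0$. Therefore $\nabla^2\psi(z)=\nabla^2\psi'(h(z))$.

Differentiating (14) now yields $\nabla^2\psi=\nabla^2\psi\,Dh$. So $Dh=I$ on a dense set, and by continuity everywhere. Thus $h$ is affine.

### A.3 DENOISING FOR BOUNDED SOURCES

We have shown that $z_i'=A_iz_i+b_i$. Let $\Lambda$ and $\Lambda'$ be the cumulant generating functions of the sources. The mixed second derivative of the joint cumulant generating function of $(z_1',z_2')$ is

$$\nabla^2\Lambda'(t_1+t_2)=A_1\,\nabla^2\Lambda(A_1^\top t_1+A_2^\top t_2)\,A_2^\top.$$

Taking $t_2=-t_1$ shows that $\nabla^2\Lambda$ is constant on the range of $(A_1-A_2)^\top$. For a nonzero $v$ in that range, $v\cdot s$ would be a nondegenerate Gaussian, although it is bounded. So $A_1=A_2=A$.

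The same identity now gives $s'\sim As+b$ for some $b$. Dividing moment generating functions gives $n_i'\sim An_i+b_i-b$. ∎

## B PROOF OF THEOREM 7

For square-integrable $g_1,g_2$ and bounded $g_3$, conditional independence gives

$$\int T_1g_1\,T_2g_2\,T_3g_3\,dP=\int T_1'g_1\,T_2'g_2\,T_3'g_3\,dP'. \tag{15}$$

Bounded functions are dense in $L^2$, so their images under $T_3$ and $T_3'$ are dense too.

**An isometry.** Suppose that $T_1g_1=T_2g_2$. By (15), $T_1'g_1-T_2'g_2$ is orthogonal to every $T_3'g_3$, and hence is zero. Taking one of $g_1,g_2$ to be zero shows that

$$U_i(T_ig)=T_i'g,\qquad i=1,2,$$

defines linear maps of $V_i$ onto $V_i'$. The same implication shows that they agree on $V=V_1\cap V_2$. By (15),

$$\langle U_1v_1,U_2v_2\rangle=\langle v_1,v_2\rangle\qquad(v_i\in V_i). \tag{16}$$

Their common restriction to $V$ is therefore an isometry. By overlap, it extends to an isometry $U:L^2(P)\to L^2(P')$, with $U1=1$.

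**The isometry is onto.** Let $H$ be the orthogonal complement of its range. Taking one argument of (16) in $V$ gives $U^*U_iv=v$ for $v\in V_i$. Thus $r_i(v)=U_iv-Uv$ is the projection of $U_iv$ onto $H$.

By completeness in the second model, both $r_1(V_1)$ and $r_2(V_2)$ are dense in $H$. By (16), they are orthogonal to each other. Hence $H=\{0\}$. So $U$ is unitary and extends $U_1$ and $U_2$.

**The isometry comes from a point map.** Let $m=T_3g$ and $m'=T_3'g$, with $g$ bounded. By (15) and density,

$$\langle mv_1,v_2\rangle=\langle m'Uv_1,Uv_2\rangle\qquad\text{for all }v_1,v_2\in L^2(P).$$

Thus $U(mv)=m'Uv$, and in particular $Um=m'$.

Choose a sequence $(m_k)$ of such functions that is dense in $L^2(P)$. Then $(m_k')$ is dense in $L^2(P')$. The operator $U$ preserves expectations and sends each monomial in the $m_k$ to the same monomial in the $m_k'$. All these variables are bounded, so the sequences $M=(m_k)$ and $M'=(m_k')$ have the same law.

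Each sequence generates its latent $\sigma$-field modulo null sets. Since the spaces are standard Borel, each is an isomorphism onto this common law. Put $\Phi=M'^{-1}\circ M$. Then $(Uv)\circ\Phi=v$ for every $v=m_k$, and hence for every $v\in L^2(P)$. Apply this to $v=T_i1_B$, with $B$ in a countable generating algebra. ∎

## C PROOF OF THEOREM 5

### C.1 MATCHING THE SOURCES

Let $\chi_i$ be the characteristic function of $n_i$. The inverse of a Borel injection is Borel, so $z_i$ is a measurable function of $x_i$. On the dense set of $t$ where $\chi_1\chi_2\chi_3\ne0$,

$$\mathbb E\big[e^{\mathrm it\cdot z_i}/\chi_i(t)\mid s\big]=e^{\mathrm it\cdot s}.$$

The real and imaginary parts of these functions lie in every $V_i$. Their span is dense in $L^2(P)$: if $u$ is orthogonal to it, the continuous Fourier transform of $uP$ vanishes on a dense set, so $u=0$. The same holds in the second model. Theorem 7 therefore supplies a map $\Phi$.

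### C.2 THE MATCHING IS AFFINE

Let $q$ be the density of $n_1$, and put $d(v)=\|q(\cdot-v)-q\|_1$. This function is continuous, even, subadditive and positive away from zero. It tends to $2$ at infinity. So $d(s-t)$ is a translation-invariant metric with the same convergent and Cauchy sequences as the Euclidean metric. Define $d'$ in the same way.

Borel injections preserve total variation. Hence, on a set of full measure,

$$d'(\Phi(s)-\Phi(t))=d(s-t).$$

Thus $\Phi$ extends to a bijective isometry between the two supports. By invariance of domain, $D=D'$ and $\Phi$ maps interior onto interior. These interiors are connected and dense in the supports. The next lemma then proves the first claim of the theorem.

**Lemma 9.** *Let $d,d'$ be translation-invariant metrics inducing the usual topology on $\mathbb R^D$. Every bijective isometry $\Phi:(\Omega,d)\to(\Omega',d')$ between connected open sets is affine.*

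*Proof.* Let $B_r$ and $B_r'$ be the open balls about zero in the two metrics. They are symmetric, and their Euclidean diameters tend to zero with $r$. For $x$ in a compact subset of $\Omega$ and small $r$,

$$\Phi(x+B_r)=\Phi(x)+B_r'.$$

Let $\mu$ be the pullback of Lebesgue measure under $\Phi$. For continuous $u$ with compact support in $\Omega$, Fubini's theorem gives

$$\int u\,d\mu=\lim_{r\to0}\int\frac1{|B_r|}\int_{x+B_r}u(y)\,dy\,\mu(dx)=\lim_{r\to0}\frac{|B_r'|}{|B_r|}\int u(y)\,dy.$$

So $\mu$ is a constant multiple of Lebesgue measure.

Let $Y$ and $Y'$ be uniform on $B_r$ and $B_r'$. We have shown that $\Phi(x+Y)\sim\Phi(x)+Y'$, locally in $x$. Therefore

$$\mathbb E\,\Phi(x+Y)=\Phi(x),\qquad \mathbb E|\Phi(x+Y)-\Phi(x)|^2=\sigma^2,$$

where $\sigma^2$ does not depend on $x$.

Let $Z$ be an independent copy of $Y$, and set $\Delta=\Phi(x+Y+Z)-\Phi(x+Z)$. For small $r$, the first identity gives $\mathbb E[\Delta\mid Y]=\Phi(x+Y)-\Phi(x)$. The second gives

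$$\mathbb E|\Delta|^2=\sigma^2=\mathbb E\big|\mathbb E[\Delta\mid Y]\big|^2.$$

So $\Delta=\mathbb E[\Delta\mid Y]$ almost surely. By continuity,

$$\Phi(x+y+z)-\Phi(x+z)=\Phi(x+y)-\Phi(x)\qquad(y,z\in B_r).$$

A continuous solution of this local Cauchy equation is affine near $x$. Since $\Omega$ is connected, $\Phi$ is affine. ∎

### C.3 RECOVERING THE MIXING

Change coordinates in the second model so that $\Phi$ is the identity. Assume that $s$ has a positive density almost everywhere. Fix a view and drop its index. The map $h=f'^{-1}\circ f$ is defined almost everywhere, and

$$h(s+n)\sim s+n'\qquad\text{for Lebesgue-almost every fixed }s.$$

Take $t$ so small that $\chi(t)\chi'(t)\ne0$. Put $w(z)=e^{\mathrm it\cdot(h(z)-z)}$, and let $\zeta$ be the law of $n$ multiplied by $e^{\mathrm it\cdot n}$. Then

$$\int w(s+n)\,\zeta(dn)=\chi'(t)\qquad\text{for almost every }s.$$

The total mass of $\zeta$ is $\chi(t)$, so $\hat\zeta$ has no zeros near the origin. Choose a probability density $k$, positive almost everywhere, whose Fourier transform has compact support in that neighborhood. A rescaled product of Fejér kernels will do.

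Wiener's division lemma states that if $\hat\zeta$ has no zero on the compact support of $\hat k$, then $k=b*\zeta$ for some $b\in L^1$. Here $\int b=1/\chi(t)$, so

$$\int wk=\chi'(t)\int b=\chi'(t)/\chi(t).$$

Since $|w|=1$, we get $|\chi'(t)|\le|\chi(t)|$. Exchanging the models gives equality. Hence $|\int wk|=1$, which forces $w$ to be constant almost everywhere.

This holds for all small rational $t$. So $h(z)-z$ is almost everywhere equal to a constant $c$, and $n'\sim n+c$. ∎

## D PROOF OF THEOREM 8

All integrals are over $[-1,1]$. Let $L_d$ be the Legendre polynomial of degree $d$. It satisfies $|L_d|\le1$ and is orthogonal to all polynomials of lower degree.

### D.1 TWO SEQUENCES OF POLYNOMIALS

We construct polynomials $v_j,w_j$, both of degree $d_j>N+\sum_{l<j}d_l$, such that

$$\int s^k\prod_{j\in S}v_j\,ds=\int s^k\prod_{j\in S}w_j\,ds\qquad(0\le k\le N,\ S\text{ a finite set}). \tag{17}$$

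Start with $v_1=L_{N+1}$ and $w_1=-L_{N+1}$. Assign to each $j\ge2$ a side, $v$ or $w$, and a target monomial. Do this so that every pair of a side and a monomial occurs infinitely often in every residue class modulo $N$.

Suppose that the first $j-1$ pairs have been built. The products

$$s^k\prod_{l\in S}w_l,\qquad 0\le k\le N,\quad S\subseteq\{1,\dots,j-1\},$$

have distinct degrees, so they are linearly independent. The same holds for the corresponding $v$-products.

If step $j$ has side $v$ and target $s^r$, choose $d_j>\max(r,\,N+\sum_{l<j}d_l)$ and set

$$v_j=s^r+L_{d_j}/j.$$

By linear independence, the span of the $w$-products contains a polynomial $\tilde w$ whose inner product with each $w$-product equals that of $v_j$ with the corresponding $v$-product. Set $w_j=\tilde w+L_{d_j}$. This has degree $d_j$, and the added term is orthogonal to all the $w$-products. So (17) continues to hold. If the side is $w$, exchange the roles.

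For each residue class, the span of its $v_j$ approximates every monomial uniformly. It is therefore dense in $C[-1,1]$, and so is the span of its $w_j$.

### D.2 THE TWO MODELS

For view $i$, put $u_{i,0}=1$ and $u_{i,1}=s$. Let $u_{i,2},u_{i,3},\dots$ list the $v_j$ with $j\equiv i\pmod N$, in order. Define $u'_{i,m}$ in the same way from the $w_j$. Set

$$K_i(x\mid s)=\frac12\sum_{m\ge0}\varepsilon_mu_{i,m}(s)L_m(x),\qquad K_i'(x\mid s)=\frac12\sum_{m\ge0}\varepsilon_mu'_{i,m}(s)L_m(x),$$

with $\varepsilon_0=1$ and $\varepsilon_1=1/2$.

To choose the remaining weights, note that each list is linearly independent. So there is a positive nonincreasing sequence $(\delta_M)$ such that

$$\Big\|\sum_{m\le M}b_mu_{i,m}\Big\|_\infty\ge\delta_M\max_{m\le M}|b_m|$$

for all coefficients $b_m$, all views, and both models. For $m\ge2$, take $\varepsilon_m>0$ so small that, for all views and both models,

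$$\varepsilon_m\|u_{i,m}\|_\infty\le2^{-m}\delta_m,\qquad \varepsilon_m\sup_{s,x\in\mathbb C,\ |s|,|x|\le m}|u_{i,m}(s)L_m(x)|\le2^{-m-1}.$$

**Properties 1 and 2.** The series define entire functions. On the real square, $|2K_i-1|\le\frac12+\frac14$. Orthogonality shows that $K_i(\cdot\mid s)$ is a probability density with mean $s/6$.

**Property 3.** Suppose that $\int K_i(\cdot\mid s)\mu(ds)=0$. Integrating against $L_m$ gives $\int u_{i,m}\,d\mu=0$ for every $m$. These polynomials span a dense subspace of $C[-1,1]$, so $\mu=0$.

**Property 4.** Suppose that $\int p(x_j\mid x_i)g(x_i)\,dx_i=0$. The marginal density $p_i$ of $x_i$ is bounded below, so $\tilde g=g/p_i$ is integrable. Property 3 for view $j$ gives $\int K_i(x\mid s)\tilde g(x)\,dx=0$ for all $s$. In other words,

$$\sum_m\varepsilon_mc_mu_{i,m}=0,\qquad c_m=\int\tilde gL_m,\qquad |c_m|\le\|\tilde g\|_1.$$

For $M\ge1$, the terms with $m>M$ have total norm at most $2^{-M}\delta_M\|\tilde g\|_1$. Hence

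$$\max_{m\le M}|\varepsilon_mc_m|\le2^{-M}\|\tilde g\|_1.$$

Letting $M\to\infty$ shows that every $c_m$ vanishes. So $g=0$. The same arguments apply to the second model.

**The views have the same law.** Their joint density is

$$2^{-N-1}\sum_{m_1,\dots,m_N}\Big(\prod_i\varepsilon_{m_i}L_{m_i}(x_i)\Big)\int\prod_iu_{i,m_i}(s)\,ds,$$

and the series converges absolutely. Different views use different $v_j$, so each integral has the form (17). It therefore has the same value in both models.

**The models differ.** Since $v_1\ne w_1$, we have $K_1\ne K_1'$. If $K_1(\cdot\mid s)=K_1'(\cdot\mid\Phi(s))$ for almost every $s$, comparing means would give $\Phi(s)=s$. Then $K_1=K_1'$, a contradiction. ∎
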